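# On counting the structural changes of an autoregressive process from the edge eigenvalues of its precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-separated increases in the coefficient of a first-order autoregressive process, each of fixed length, create outlying eigenvalues in its precision matrix. Yang (2021) conjectured that these outliers determine the number of changes, and also their lengths and magnitudes. We show that even the number can be lost. For a dense set of baseline coefficients $\rho\in(0,1/7)$, a model with two changes and a model with three changes have the same six simple outliers. The number is determined if the length $h$ and magnitude $\varepsilon$ of every change satisfy $h^2\varepsilon\le\pi^2\rho/\{2(1-\rho)\}$. If this bound is multiplied by any constant greater than one, counting fails for a dense set of $\rho\in(0,3/5)$. In the other direction, we prove the conjecture for every $\rho\in(0,1)$ when one of the two models has a single change, and for almost every choice of magnitudes in general.

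## 1 Introduction and main results

Consider observations from the recursion
$$
y_{t,n}=\rho_{t,n}y_{t-1,n}+z_{t,n},\qquad
\rho_{t,n}=\rho+\sum_{j=1}^m\varepsilon_jI_{[k_{j,n},\,k_{j,n}+h_j-1]}(t),\qquad t\in\{1,\dots,n\},
$$
where $y_{0,n}=0$ and $\{z_{t,n}\}$ is white noise of variance one. The baseline $\rho\in(0,1)$, the magnitudes $\varepsilon_j>0$ and the lengths $h_j\in\mathbb N$ do not depend on $n$. The distances between the breakpoints $k_{j,n}$, and their distances from $1$ and $n$, tend to infinity. The case $\rho<0$, $\varepsilon_j<0$ reduces to this one on multiplying $y_{t,n}$ by $(-1)^t$.

We call a pair $(\varepsilon,h)$ a *change*. A *model* $\theta$ is a nonempty finite multiset of changes, and $m(\theta)$ is their number.

Let $B_n$ be the inverse covariance matrix of $(y_{1,n},\dots,y_{n,n})$. Yang (2021) showed that its limiting spectral distribution is supported on the *bulk*
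$$[a_\rho,b_\rho]=[(1-\rho)^2,(1+\rho)^2]$$
and does not depend on $\theta$. An *outlier* is a limit, outside the bulk, of the $i$th largest or $i$th smallest eigenvalue of $B_n$ for a fixed $i$. It is a *left* or *right* outlier according to its side of the bulk. We write $out(\theta)$ for the outliers counted with multiplicity.

Yang proved that the outliers are the zeros of a determinantal equation, and that they identify $\theta$ when all lengths equal one (Theorem 4.1 there). For general lengths, the remark following that theorem conjectures that $out(\theta_1)=out(\theta_2)$ implies
$$
m(\theta_1)=m(\theta_2),\tag{1.1}
$$
and moreover $\theta_1=\theta_2$. As in that theorem, we take $\rho$ to be known and the magnitudes to be positive, since a decrease may produce no outlier at all. We count multiplicities, since otherwise a change could be repeated unnoticed.

The closest inverse spectral results use more data than the outliers. Korotyaev and Leonova (2022) recover a finitely supported perturbation of a half-line Jacobi matrix from its eigenvalues together with all its resonances. Hall (2012) reviews the recovery of a potential well from its ground state energy, known at all coupling constants. Here the data are finitely many eigenvalues, with no record of which change produced which.

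Our first result shows that even the weaker assertion (1.1) is false.

**Theorem 1.1.** *For a dense set of $\rho\in(0,1/7)$, there are a model with two changes and a model with three changes that have the same six outliers. These outliers are simple, and all autoregressive coefficients in both models lie in $(0,1)$.*

Taking $k$ copies of each model, we see that the outliers need not distinguish $2k$ changes from $3k$ changes.

Next, we give a sharp condition under which counting is possible. Let
$$
C_\rho=\frac{\pi^2\rho}{2(1-\rho)}.
$$

**Theorem 1.2.**

(i) *Let $\rho\in(0,1)$. If every change in $\theta$ satisfies $h^2\varepsilon\le C_\rho$, then $m(\theta)$ is the number of left outliers. The same holds if $\rho\ge3/5$ and every change in $\theta$, taken alone, has at most four outliers.*

(ii) *Let $\delta>0$. For a dense set of $\rho\in(0,3/5)$, there are models $\theta_1,\theta_2$ with the same outliers, all simple, and with $m(\theta_2)=m(\theta_1)+1$. Every change in them has at most four outliers and satisfies $\rho+\varepsilon<1$ and $h^2\varepsilon\le(1+\delta)C_\rho$.*

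Thus the constant $\pi^2/2$ in $C_\rho$ cannot be increased, and the constant $3/5$ in (i) cannot be decreased.

The examples also rule out any bound, in terms of the lengths, on the precision needed for counting. This holds for a residual set of baselines, that is, a set containing a countable intersection of dense open sets.

**Corollary 1.1.** *Let $\{\delta_N\}$ be any positive sequence. For a residual set of $\rho\in(0,1/7)$, the following holds for infinitely many $N$. There are models with two and three changes, of lengths at most $N$, each having six outliers at distance more than $N^{-3}$ from the bulk, such that corresponding outliers differ by less than $\delta_N$.*

Our last result shows that "two versus three" is the smallest possible failure of (1.1), and that failures require special magnitudes. It places no restriction on the number, lengths or positive magnitudes of the changes in the competing model.

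**Theorem 1.3.** *Let $\rho\in(0,1)$ and $\theta=\{(\varepsilon_j,h_j)\}_{j=1}^m$. Suppose that $\varepsilon_j$ is not algebraic over $\mathbb Q(\rho,\varepsilon_i)$ whenever $i\ne j$. Then $out(\theta')=out(\theta)$ implies $\theta'=\theta$. In particular, this holds for every model with $m=1$. For any $m$ and any lengths, it holds for Lebesgue almost every $(\varepsilon_1,\dots,\varepsilon_m)\in(0,\infty)^m$.*

Section 2 solves the eigenvalue equation for the length of a change and proves Theorem 1.2(i). Section 3 proves Theorem 1.3 by showing that the resulting length functions cross at most once. Section 4 constructs the examples, and Section 5 lists what remains open. Two technical proofs are in the Appendix.

## 2 Outliers of a single change

### 2.1 Preliminaries

For a change $(\varepsilon,h)$, put $\rho_t=\rho+\varepsilon I_{[1,h]}(t)$ for $t\in\mathbb Z$. On $\ell^2(\mathbb Z)$, define $(\mathcal Lx)_t=x_t-\rho_tx_{t-1}$ and $J_{\varepsilon,h}=\mathcal L^*\mathcal L$. The next lemma is Yang's union theorem (Theorem 3.3 there), with multiplicities added.

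**Lemma 2.1.** *The eigenvalues of $J_{\varepsilon,h}$ outside the bulk are positive and simple. The multiset $out(\theta)$ is the union of these eigenvalues over the changes in $\theta$.*

*Proof.* See Appendix A. $\Box$

Let $\lambda>0$ lie outside the bulk. Set $s=1$ if $\lambda<a_\rho$ and $s=-1$ if $\lambda>b_\rho$. Write $r=\rho+\varepsilon=\rho e^\eta$, and define $\kappa>0$ and $u$ by
$$
\cosh\kappa=\frac{s(1+\rho^2-\lambda)}{2\rho},\qquad
u=\frac{s(1+r^2-\lambda)}{2r}=e^{-\eta}\cosh\kappa+s\rho\sinh\eta.\tag{2.1}
$$
On each side, both $\kappa$ and $u$ increase with the distance from $\lambda$ to the bulk. From (2.1),
$$
\cosh(\eta\pm\kappa)-u=(e^{\pm\kappa}-s\rho)\sinh\eta.\tag{2.2}
$$
The product of these two quantities is $\lambda\sinh^2\eta$, so both are positive.

For $u>-1$ write $u=\cos\omega$, where $\omega\in(0,\pi)$ if $u<1$ and $\omega\in i[0,\infty)$ otherwise. Then $\omega^2$ is a decreasing real analytic function of $u$. Even functions of $\omega$ are extended to $\omega=0$ by continuity. Put
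$$X=\cosh\eta-u\cosh\kappa,\qquad Y=\sinh\kappa\sin\omega.$$
Expanding the product of the two quantities in (2.2) gives
$$
X^2+Y^2=\lambda\sinh^2\eta.\tag{2.3}
$$

After $x_t$ is replaced by $s^tx_t$, the equation $J_{\varepsilon,h}x=\lambda x$ reads
$$\rho_tx_{t-1}+\rho_{t+1}x_{t+1}=s(1+\rho_{t+1}^2-\lambda)x_t.$$
Let $T_t$ and $U_t$ be the Chebyshev polynomials, with $U_{-1}=0$. The solution that decays at $-\infty$ is $x_t=e^{\kappa t}$ for $t\le0$, and $x_t=U_t(u)-e^{-\eta-\kappa}U_{t-1}(u)$ for $0\le t\le h$. It decays at $+\infty$ exactly when $x_{h-1}=e^{\kappa-\eta}x_h$. Since $U_h=uU_{h-1}+T_h$ and $U_{h-2}=uU_{h-1}-T_h$, we find that $\lambda$ is an outlier if and only if
$$
\sinh\kappa\;T_h(u)=X\,U_{h-1}(u).\tag{2.4}
$$
This is Yang's determinantal equation in closed form. Recall that $T_h(u)=\cos h\omega$ and $U_{h-1}(u)=\sin h\omega/\sin\omega$.

### 2.2 Length functions and levels

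We now solve (2.4) for $h$. Call $(\lambda,r)$ *admissible* if
$$-1<u<\min_{|x-\eta|\le\kappa}\cosh x.$$
By (2.2), this means that either $|u|<1$, or $u\ge1$ and $\eta>\kappa$.

Fix $\lambda$. We have $|u|<1$ exactly when $|1-\sqrt\lambda|<r<1+\sqrt\lambda$, and (2.2) gives $u<1$ at $r=\rho e^\kappa$. Also, $u$ is positive on the left side and decreasing in $r$ on the right side. Hence the admissible $r$ form the interval
$$
\mathcal I(\lambda)=\begin{cases}(1-\sqrt\lambda,\ \infty),&s=1,\\ (\sqrt\lambda-1,\ \sqrt\lambda+1),&s=-1.\end{cases}
$$

For admissible pairs, define the real analytic functions
$$
\Lambda_1(\lambda,r)=\int_{\eta-\kappa}^{\eta+\kappa}\frac{dx}{\cosh x-u}\bigg/\int_{\mathbb R}\frac{dx}{\cosh x+u},\qquad
\Lambda_j=\Lambda_1+\frac{(j-1)\pi}{\omega}.\tag{2.5}
$$
For $j\ge2$, we define $\Lambda_j$ only when $|u|<1$.

Let $\bar u_s$ be the value of $u$ at $\kappa=0$, so that
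$$
1-\bar u_s=\frac{\varepsilon\{2-s(r+\rho)\}}{2r}.\tag{2.6}
$$
Let $\bar\omega_s\in[0,\pi]$ be the arccosine of $\bar u_s$ after truncation to $[-1,1]$.

**Lemma 2.2.**

(i) *The number $\lambda$ is an outlier of $(\varepsilon,h)$ if and only if $\Lambda_j(\lambda,r)=h$ for some $j$. We call $j$ its index.*

(ii) *For fixed $r$ and $s$, each $\Lambda_j$ with nonempty domain is defined on an interval of $\kappa$, on which it increases strictly to infinity.*

(iii) *There are exactly $\max\{1,\lceil h\bar\omega_s/\pi\rceil\}$ outliers on side $s$. Starting with the farthest from the bulk, their indices are $1,2,\dots$.*

*Proof.* (i) First let $|u|<1$. The denominator in (2.5) is $2\omega/\sin\omega$. The integrand in the numerator has the primitive $(2/\sin\omega)\arctan\{(e^x-u)/\sin\omega\}$. The subtraction formula for the tangent gives
$$
\Lambda_1=\Phi/\omega,\qquad\text{where }\Phi=\arg(X+iY)\in(0,\pi).\tag{2.7}
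$$
Equation (2.4) says that $\sin(h\omega-\Phi)=0$, which proves the assertion in this case.

If $u\le-1$, the two sides of (2.4) have opposite signs. If $u\ge1$, then (2.4) requires $X>0$, and hence $\eta>\kappa$. In that case the identity
$$\sinh\kappa\cos(\Lambda_1\omega)=X\sin(\Lambda_1\omega)/\sin\omega$$
extends analytically from $u\in(-1,1)$ to $u\in(-1,\cosh(\eta-\kappa))$, with $\eta$ and $\kappa$ fixed. So $h=\Lambda_1$ solves (2.4). It is the only positive solution, because $\tan(h\omega)/\sin\omega$ increases strictly in $h$ when $u\ge1$.

(ii) The ratio in (2.5) increases strictly in each of $\kappa$ and $u$, and $u$ increases with $\kappa$. The admissible $\kappa$ form a nonempty bounded interval, on which $\lambda>0$ by (2.2). At its upper end, $\cosh x-u$ acquires a zero in the range of integration, so $\Lambda_1\to\infty$. For $j\ge2$, the term $(j-1)\pi/\omega$ increases to infinity as $u\uparrow1$.

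(iii) At the lower end of the interval, either $\kappa\to0$ or $u\to-1$. Thus $\Lambda_1\to0$ and $\Lambda_j\to(j-1)\pi/\bar\omega_s$. Index one therefore always occurs, and index $j\ge2$ occurs exactly when $h\bar\omega_s>(j-1)\pi$. The ordering follows from $\Lambda_j<\Lambda_{j+1}$. $\Box$

Define the *level* of $\lambda$ by
$$\ell(\lambda)=\sinh\kappa/\sqrt\lambda.$$
Since $4\rho^2\ell(\lambda)^2=\lambda+a_\rho b_\rho/\lambda-a_\rho-b_\rho$, the level maps each of $(0,a_\rho)$ and $(b_\rho,\infty)$ bijectively onto $(0,\infty)$, and it increases with $\kappa$. An outlier is therefore determined by its side and its level.

**Lemma 2.3.** *A change of length one has one left and one right outlier, and both have level $\sinh\eta$.*

*Proof.* The count follows from Lemma 2.2(iii). For $h=1$, equation (2.4) gives $X=u\sinh\kappa$. Then (2.3) becomes $\sinh^2\kappa=\lambda\sinh^2\eta$. $\Box$

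### 2.3 Proof of Theorem 1.2(i)

It suffices to show that each change has exactly one left outlier, that is, $h\bar\omega_1\le\pi$. We may assume $\bar\omega_1>0$, so that $r+\rho<2$ and $\bar\omega_1<\pi/2$. By (2.6),
$$
\bar\omega_1^2\le4\tan^2\frac{\bar\omega_1}2=\frac{4\varepsilon(2-r-\rho)}{2r+2\rho+r^2-\rho^2}<\frac{2\varepsilon(1-\rho)}{\rho}=\frac{\pi^2\varepsilon}{C_\rho}.
$$
This proves the first assertion.

The condition $r+\rho<2$ also gives $\bar u_{-1}>-1$. If $\rho\ge3/5$, then
$$
\frac{\sin^2(\bar\omega_{-1}/2)}{\sin^2(\bar\omega_1/2)}=\frac{2+r+\rho}{2-r-\rho}>4,
$$
so $\bar\omega_{-1}>2\bar\omega_1$. A change with two or more left outliers then has at least three right outliers. This proves the second assertion. $\Box$

## 3 Parameter identification

### 3.1 Crossings of the length functions

An outlier $\lambda$ of index $j$ confines its change to the curve $h=\Lambda_j(\lambda,r)$. We compare the slopes of two such curves where they meet. Let $E_j=-\partial_\eta\log\Lambda_j$, with $\lambda$ fixed.

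**Lemma 3.1.** *We have*
$$
\omega\sin\omega\;E_j=u-sr+\frac{\sinh\kappa}{\Lambda_j\sinh\eta}.\tag{3.1}
$$
*If the real number $h=\Lambda_1(\lambda,r)$ is at least one, then $u>0$ and*
$$
E_1=\coth\eta\,\frac{\tan\omega}{\omega}+\frac{\sinh\kappa}{h\sinh\eta\cos\omega}\sum_{k\ge1}\frac{2k^2\pi^2(1-h^{-2})}{(k^2\pi^2h^{-2}-\omega^2)(k^2\pi^2-\omega^2)}>0.\tag{3.2}
$$

*Proof.* Let $|u|<1$, and let a prime denote $\partial_\eta$. From (2.1),
$$
u'=sr-u,\qquad u\cosh\eta-\cosh\kappa=u'\sinh\eta,\qquad (u')^2+\sin^2\omega=\lambda.\tag{3.3}
$$
Thus $\omega'=(u-sr)/\sin\omega$, and
$$
XY'-YX'=-\frac{\sinh\kappa}{\sin\omega}\big\{u'(u\cosh\eta-\cosh\kappa)+\sin^2\omega\sinh\eta\big\}=-\frac{\lambda\sinh\kappa\sinh\eta}{\sin\omega}.
$$
By (2.3), $\Phi'=-\sinh\kappa/(\sinh\eta\sin\omega)$. Differentiating $\omega\Lambda_j=\Phi+(j-1)\pi$ now gives (3.1).

If $u\le0$, then $X>0$. In that case $\Phi<\pi/2\le\omega$ and $\Lambda_1<1$. If $u>0$, then (3.3) and $X=Y\cot h\omega$ give
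$$
(u-sr)\sinh\eta=\frac{\cosh\eta\sin^2\omega-\sinh\kappa\sin\omega\cot h\omega}{\cos\omega}.
$$
Substituting in (3.1), we obtain
$$
E_1=\coth\eta\,\frac{\tan\omega}\omega+\frac{\sinh\kappa}{h\sinh\eta\cos\omega}\cdot\frac{\cot\omega-h\cot h\omega}{\omega}.
$$
The partial fraction expansion of the cotangent yields the formula in (3.2).

Admissible pairs with $u\ge1$ occur only on the left side, where $u>0$ throughout. Both formulas extend to them by analytic continuation along $\mathcal I(\lambda)$. Finally, $\omega^2<\min\{\pi^2/4,\pi^2/h^2\}$, so $E_1>0$ when $h\ge1$. $\Box$

In particular, if $\Lambda_1(\lambda,r)\ge1$, then $\Lambda_1(\lambda,\cdot)$ is strictly decreasing and at least one on $\mathcal I(\lambda)\cap(0,r]$.

**Lemma 3.2.**

(i) *If $\lambda_L<a_\rho$, $\lambda_R>b_\rho$ and $\Lambda_1(\lambda_L,r)=\Lambda_1(\lambda_R,r)\ge1$, then $E_1(\lambda_L,r)<E_1(\lambda_R,r)$.*

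(ii) *If $\lambda_L<\mu<a_\rho$ and $\Lambda_1(\lambda_L,r)=\Lambda_2(\mu,r)\ge1$, then $E_1(\lambda_L,r)>E_2(\mu,r)$.*

*Proof.* (i) We use subscripts $L$ and $R$ for the quantities belonging to $\lambda_L$ and $\lambda_R$. If $\kappa_L\ge\kappa_R$, then $u_L>u_R$ by (2.1). The ratio (2.5) would then be strictly larger at $\lambda_L$. Hence $\kappa_L<\kappa_R$, and equality of the two ratios forces $u_L>u_R$. That is, $\omega_L^2<\omega_R^2$.

For fixed $\eta$ and $h\ge1$, the first term in (3.2) increases strictly in $\omega^2$. The second is nondecreasing in both $\kappa$ and $\omega^2$. This proves (i).

(ii) Let $n_1$ and $n_2$ be the right-hand sides of (3.1) for $\Lambda_1(\lambda_L,\cdot)$ and $\Lambda_2(\mu,\cdot)$. Let $\omega_1$ and $\omega_2$ be the corresponding angles. Both $u$ and $\kappa$ are larger at $\lambda_L$, so $n_1>n_2$. Also $\omega_2\in(0,\pi/2)$.

If $n_2\le0$, then $E_2\le0<E_1$. If $n_2>0$, then $\omega_1\sin\omega_1=n_1/E_1>0$. So $\omega_1$ is real and $0<\omega_1<\omega_2$, and (3.1) again gives $E_1>E_2$. $\Box$

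### 3.2 Proof of Theorem 1.3

We use an elementary fact. If a differentiable function on an interval has positive derivative at each of its zeros, then it has at most one zero, is negative before it, and is positive after it.

**Step 1: one change.** Let $\theta=\{(r-\rho,h)\}$ have smallest outlier $\lambda_L$ and largest outlier $\lambda_R$. Suppose that $out(\theta')=out(\theta)$. Some change $(r'-\rho,h')$ of $\theta'$ has $\lambda_L$ as an outlier, necessarily of index one. Write $f_L=\Lambda_1(\lambda_L,\cdot)$ and $f_R=\Lambda_1(\lambda_R,\cdot)$. Then
$$f_L(r)=f_R(r)=h,\qquad f_L(r')=h'.$$

Suppose that $r'>r$. The largest outlier $\lambda'$ of $(r'-\rho,h')$ is at most $\lambda_R$. Hence $r<r'<1+\sqrt{\lambda'}\le1+\sqrt{\lambda_R}$, and $r'\in\mathcal I(\lambda_R)$. By Lemma 2.2(ii),
$$f_R(r')\ge\Lambda_1(\lambda',r')=h'=f_L(r').$$
Both functions are thus at least one on $[r,r']$. Lemma 3.2(i), applied to $\log(f_L/f_R)$, gives $f_L(r')>f_R(r')$. This is a contradiction.

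Suppose that $r'<r$ and that $\theta$ has only one left outlier. Every change has a left outlier, so $\theta'$ has only one change. Then $f_L(r')=f_R(r')$. The two functions meet twice at heights at least one, which contradicts Lemma 3.2(i).

Suppose that $r'<r$ and that $\theta$ has a left outlier $\mu$ of index two. Then $\Lambda_2(\mu,r)=f_L(r)$. The function $\Lambda_2(\mu,\cdot)$ is defined on $[r',r]$, because $r'>1-\sqrt{\lambda_L}>1-\sqrt\mu$. Lemma 3.2(ii) gives $\Lambda_2(\mu,r')<f_L(r')=h'$. By Lemma 2.2, the change $(r'-\rho,h')$ has an outlier of index two in $(\lambda_L,\mu)$. But $\theta$ has no outlier there.

Therefore $r'=r$ and $h'=h$. Any further change in $\theta'$ would add outliers, so $\theta'=\theta$.

**Step 2: several changes.** For fixed $s$ and $h$, the difference of the two sides of (2.4) is a Laurent polynomial $P(\xi,r)$ over $\mathbb Q(\rho)$, where $\xi=e^\kappa$. For $\xi>1$ we have $P(\xi,\rho)=\xi^h\sinh\kappa\ne0$, so $P(\xi,\cdot)$ is not identically zero. For $r>\rho$, neither is $P(\cdot,r)$, because a change has finitely many outliers.

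Let $\mathbb F(x)$ be the algebraic closure of $\mathbb Q(\rho,x)$ in $\mathbb C$. It follows that $\mathbb F(\lambda)=\mathbb F(\varepsilon)$ for every outlier $\lambda$ of a change $(\varepsilon,h)$.

By hypothesis, the fields $\mathbb F(\varepsilon_1),\dots,\mathbb F(\varepsilon_m)$ are distinct. If $out(\theta')=out(\theta)$, then every change of $\theta'$ has one of these fields. The changes with field $\mathbb F(\varepsilon_i)$ form a model whose outliers are exactly those of $(\varepsilon_i,h_i)$. By Step 1, that model is $\{(\varepsilon_i,h_i)\}$. Hence $\theta'=\theta$.

The vectors of magnitudes excluded by the hypothesis lie in countably many algebraic hypersurfaces, so they form a null set. $\Box$

## 4 Models with equal outliers

The idea is to start from a change with two outliers on each side and to reproduce them with changes that have one outlier on each side. We first do this in a limit where lengths are real numbers. The main difficulty is to return to integer lengths while keeping the outliers exactly equal.

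### 4.1 Long changes of small magnitude

For $j\in\{1,2\}$, define $K_j(v)$ for $v>(j-1)\pi/2$ by
$$
v=\frac{z}{\cos\tilde z},\qquad K_j(v)=z\tan\tilde z=\sqrt{v^2-z^2},\qquad \tilde z=z-\frac{(j-1)\pi}2\in\Big(0,\frac\pi2\Big).
$$
These are the textbook equations for the first two bound states of a finite square well; see, for example, Roberts and Valluri (2014). Note that $K_2<K_1$, that $K_1(v)/v\to1$ as $v\to\infty$, and that $K_2(v)\to0$ as $v\downarrow\pi/2$.

**Lemma 4.1.**

(i) *The function $e_j(v)=vK_j'(v)/K_j(v)$ is positive and strictly decreasing.*

(ii) *Near zero, $K_1$ is analytic in $v^2$, and $1/K_1(v)=v^{-2}+\frac23-\frac{16}{45}v^2+O(v^4)$.*

(iii) *For $q\in[1/2,1)$, we have $K_1(q\pi/2)>q^{3/2}K_1(\pi/2)$.*

(iv) *For $q\in[\sqrt3/2,1)$, we have $K_2(q\pi)>q^2K_2(\pi)$.*

*Proof.* See Appendix B. $\Box$

From now on, $q=\sqrt{(1-\rho)/(1+\rho)}$. The conditions $\rho<3/5$ and $\rho<1/7$ are equivalent to $q>1/2$ and $q>\sqrt3/2$, respectively. For $w>0$, put $v_R=\sqrt{(1+\rho)w}$ and $v_L=qv_R=\sqrt{(1-\rho)w}$, and define
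$$
L_j(w)=\frac{2K_j(v_L)}{1-\rho},\qquad R_j(w)=\frac{2K_j(v_R)}{1+\rho}.
$$

**Lemma 4.2.** *Consider the change of length $h$ with $\eta=2w/h^2$, and let $h\to\infty$. Then $h\bar\omega_1\to2v_L$ and $h\bar\omega_{-1}\to2v_R$. The levels of its left and right outliers of index $j$, multiplied by $h$, converge to $L_j(w)$ and $R_j(w)$. All limits hold locally uniformly in $(\rho,w)$ on the sets where they are defined.*

*Proof.* The first assertion follows from (2.6). Let $g=1-s\rho$ and $v=\sqrt{gw}$. Take $\lambda$ on side $s$ with level $\tau/h$, where $K:=g\tau/2\in(0,v)$.

Since $\sqrt\lambda\to g$, we have $h\kappa\to2K$. By (2.1), $u=1-g\eta+\kappa^2/2+O(h^{-4})$. Hence $h\omega\to2z$, where $z=\sqrt{v^2-K^2}$. It follows that $X/Y\to(z^2-K^2)/(2Kz)$, and (2.7) gives
$$
\frac{\Lambda_j}{h}\to\frac{2\arctan(K/z)+(j-1)\pi}{2z}
$$
locally uniformly. The limit increases strictly in $K$ and equals one at $K=K_j(v)$. The claim follows from Lemma 2.2 and the intermediate value theorem. $\Box$

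For a real length $d>0$, define the map $G_d$ from left levels to right levels by
$$G_d\big(L_1(w)/d\big)=R_1(w)/d.$$
We suppress its dependence on $\rho$. By Lemma 4.1(i),
$$
\frac{\partial\log G_d(\tau)}{\partial\log\tau}=\gamma,\qquad
\frac{\partial\log G_d(\tau)}{\partial\log d}=\gamma-1,\qquad
\gamma:=\frac{e_1(v_R)}{e_1(v_L)}\in(0,1).\tag{4.1}
$$
By Lemma 4.1(ii), $G_d(\tau)=G_1(d\tau)/d$ extends analytically across $d=0$, with
$$
G_d(\tau)=\tau-\tfrac23\rho\,d\,\tau^2+O(d^2).\tag{4.2}
$$

As $d$ runs from $0$ to $\infty$, the ratio
$$\frac{\tau}{G_d(\tau)}=\frac{K_1(qv_R)}{q^2K_1(v_R)}$$
increases from $1$ to $1/q$. So whenever $1\le\tau/\tau'<1/q$, there is a unique length $d=H(\tau,\tau')\ge0$ with $G_d(\tau)=\tau'$. Since $\partial_dG_d<0$ for $d\ge0$, the function $H$ is analytic in $(\rho,\tau,\tau')$, including at $\tau=\tau'$.

For $\rho<3/5$, call $(\tau,\tau')$ a *link* if $1<\tau/\tau'<q^{-1/2}$. By Lemma 4.1(iii), a link corresponds to $v_L<v_R<\pi/2$. By Lemmas 2.2(iii) and 4.2, the long changes that approximate a link have exactly one outlier on each side.

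### 4.2 A transversality lemma

We will pass from $L_1$ to $R_1=G_1(L_1)$ in two steps. If the first has length $\alpha\in[0,1]$, the second must have length
$$
\beta_\alpha(\rho,w)=H\big(G_\alpha(L_1(w)),R_1(w)\big).
$$
This function is analytic in $(\alpha,\rho,w)$ on a neighborhood of $[0,1]\times(0,1)\times(0,\infty)$. Gradients below are taken in $(\rho,w)$.

**Lemma 4.3.** *Let $F$ be continuously differentiable, with nonvanishing gradient, on a nonempty open set $O\subset(0,1)\times(0,\infty)$. Then $\nabla\beta_\alpha$ and $\nabla F$ are linearly independent on a dense subset of $(0,1)\times O$.*

*Proof.* Otherwise, on some open box, all the vectors $\nabla\beta_\alpha$ are parallel to $\nabla F$. Then $\det(\nabla\beta_\alpha,\nabla\beta_{\alpha'})$ vanishes on an open set of $(\alpha,\alpha',\rho,w)$. By analyticity, it vanishes identically. Put $P_\alpha=-\partial_\alpha\beta_\alpha$. Differentiating in $\alpha$ and $\alpha'$ at $(0,1)$ gives
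$$
\det(\nabla P_0,\nabla P_1)=0\quad\text{for all }(\rho,w).\tag{4.3}
$$

We show that (4.3) fails for small $w$. Differentiate $G_{\beta_\alpha}(G_\alpha(L_1))=R_1$ in $\alpha$, using (4.1), (4.2), $\beta_0=1$ and $\beta_1=0$. This gives
$$
P_0=\frac{2\rho L_1\gamma}{3(1-\gamma)},\qquad P_1=\frac{3(1-\gamma)}{2\rho R_1}.
$$
Let $D=\partial_w(1/R_1)/\partial_w(1/L_1)=\gamma L_1/R_1$. Then
$$P_0P_1=D,\qquad P_1=\frac{3}{2\rho}\Big(\frac1{R_1}-\frac D{L_1}\Big).$$
By Lemma 4.1(ii),
$$
\frac1{L_1}=\frac1{2w}+\frac{1-\rho}3-\frac8{45}(1-\rho)^2w+O(w^2),
$$
and the same expansion holds for $1/R_1$ with $\rho$ replaced by $-\rho$. Therefore
$$
P_0P_1=1+\frac{64}{45}\rho w^2+O(w^3),\qquad P_1=1-\frac{32}{15}w+O(w^2).
$$
These expansions are analytic in $(\rho,w)$, so they may be differentiated. We obtain
$$\det\big(\nabla(P_0P_1),\nabla P_1\big)=-\frac{2048}{675}w^2+O(w^3),$$
which contradicts (4.3). $\Box$

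### 4.3 Proofs of Theorems 1.1 and 1.2(ii)

We treat Theorem 1.2(ii) as Case I and Theorem 1.1 as Case II. Let $V$ be a nonempty open subinterval of $(0,3/5)$ in Case I, and of $(0,1/7)$ in Case II. We construct an example with $\rho\in V$ in four steps:

1. Join the two levels of index two by a chain of links.
2. Join the two levels of index one by two links, transversally to the first chain.
3. Round the lengths to integers, and restore equality by adjusting $(\rho,w)$.
4. Distribute the resulting changes between two models.

**Step 1.** Fix $\rho\in V$. Since $q>1/2$, there is a nonempty interval of $w$ on which
$$
\pi/2<v_L<v_R<\pi.\tag{4.4}
$$
On this interval, Lemma 4.1(i) gives
$$
\partial_w\log L_2>\partial_w\log R_2>0.\tag{4.5}
$$
Moreover, $L_2/R_2\to0$ at its lower end, where $2\rho w=C_\rho$.

*Case I.* Choose $w$ so close to the lower end that $L_2<R_2$ and $2\rho w<(1+\delta)C_\rho$. Choose
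$$R_2=\tau_0>\tau_1>\dots>\tau_p=L_2$$
so that each $(\tau_{i-1},\tau_i)$ is a link. For $1\le i<p$, fix the number $d_i=H(\tau_{i-1},\tau_i)$.

For nearby $(\rho,w)$, set $\tau_0=R_2$, $\tau_p=L_2$, and $\tau_i=G_{d_i}(\tau_{i-1})$ for $1\le i<p$. Define $F(\rho,w)=H(\tau_{p-1},\tau_p)$. By (4.1), $0<\partial_w\log\tau_{p-1}\le\partial_w\log R_2$. With $\gamma$ evaluated at the last link, (4.1) and (4.5) give
$$
(1-\gamma)\,\partial_w\log F=\gamma\,\partial_w\log\tau_{p-1}-\partial_w\log L_2<0.
$$

*Case II.* By Lemma 4.1(iv), $L_2>R_2$ at the upper end of the interval (4.4). Hence $L_2=R_2$ at some interior point. Take $p=1$, $\tau_0=L_2$, $\tau_1=R_2$ and $F=H(L_2,R_2)$. At that point $F=0$, and $\partial_wF>0$ by (4.2) and (4.5). Choose $w$ slightly larger, so that $(\tau_0,\tau_1)$ is a link, $L_2<R_1$, $F<1$ and $\partial_wF>0$.

In both cases, $\nabla F\ne0$ and $R_1>\tau_0>\dots>\tau_p$.

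**Step 2.** Choose $\alpha\in(0,1)$ so that $\nu:=G_\alpha(L_1)$ equals $\sqrt{L_1R_1}$. Since $1<L_1/R_1<1/q$, both $(L_1,\nu)$ and $(\nu,R_1)$ are links.

The link conditions and the inequalities of Step 1 are open conditions on $(\alpha,\rho,w)$. By Lemma 4.3, we may move to a nearby point $(\alpha,\rho_*,w_*)$, with $\rho_*\in V$, at which they still hold and $\nabla\beta_\alpha$ and $\nabla F$ are independent.

Fix this $\alpha$, and fix the positive numbers $\beta=\beta_\alpha(\rho_*,w_*)<1$ and $d_p=F(\rho_*,w_*)$. Define
$$
\Psi(\rho,w)=\big(G_\beta\circ G_\alpha(L_1)-R_1,\ \ G_{d_p}\circ\dots\circ G_{d_1}(\tau_0)-\tau_p\big).
$$
Then $\Psi(\rho_*,w_*)=0$. The relations $G_{\beta_\alpha}(\nu)=R_1$ and $G_F(\tau_{p-1})=\tau_p$ hold identically. Differentiating them shows that the rows of the Jacobian matrix $M$ of $\Psi$ at $(\rho_*,w_*)$ are nonzero multiples of $\nabla\beta_\alpha$ and $\nabla F$. Thus $M$ is invertible.

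Choose a closed disc $\mathcal D$ centered at $(\rho_*,w_*)$ on which all the open conditions hold, including $\rho\in V$. Take it small enough that $x\mapsto x-M^{-1}\Psi(x)$ maps $\mathcal D$ into the concentric disc of half the radius.

**Step 3.** For an integer $h$, let $\Gamma_h(\ell)$ be the level of the largest outlier of the change of length $h$ whose smallest outlier has level $\ell$.

By Lemmas 2.2 and 3.1, the level of the smallest outlier is continuous in $(\rho,r)$ and strictly increasing in $r$. Its scaled limit $L_1$ is strictly increasing in $w$, so the inverse functions converge as well. Lemma 4.2 thus shows that, for each $d>0$,
$$
G_d^{N}(\tau):=N\,\Gamma_{\lfloor dN\rfloor}(\tau/N)\to G_d(\tau),\qquad N\to\infty.
$$
On any compact set of $(\rho,\tau)$, the functions $G_d^N$ are defined and continuous for large $N$, and the convergence is uniform.

Let $\mathcal C$ be the change of length $N$ with $\eta=2w/N^2$. By (4.4), it has exactly two outliers on each side, for all $(\rho,w)\in\mathcal D$ and large $N$. Define $\Psi_N$ in the same way as $\Psi$, with $G_d^N$ in place of $G_d$, and with $N$ times the levels of $\mathcal C$ in place of $L_j$ and $R_j$.

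Then $\Psi_N$ is continuous and converges uniformly to $\Psi$ on $\mathcal D$. For all large $N$, the map $x\mapsto x-M^{-1}\Psi_N(x)$ therefore sends $\mathcal D$ into itself. Brouwer's theorem gives a point $(\rho_N,w_N)\in\mathcal D$ with
$$\Psi_N(\rho_N,w_N)=0.$$

**Step 4.** We work at $(\rho_N,w_N)$. The symbols $L_j$, $R_j$, $\nu$ and $\tau_i$ now denote the exact scaled levels that occur in $\Psi_N$. For large $N$,
$$
L_1>\nu>R_1>\tau_0>\dots>\tau_p.\tag{4.6}
$$
Since $\Psi_N=0$, each link $(\tau,\tau')$ in the two chains is realized by a change $\langle\tau,\tau'\rangle$ of integer length. Its only outliers are a left one of level $\tau/N$ and a right one of level $\tau'/N$. For any $\tau>0$, Lemma 2.3 also provides a change $\langle\tau,\tau\rangle$ of length one.

In Case II, take
$$
\theta_1=\{\mathcal C,\ \langle\nu,\nu\rangle\},\qquad
\theta_2=\{\langle L_1,\nu\rangle,\ \langle\nu,R_1\rangle,\ \langle L_2,R_2\rangle\}.
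$$
Both models have scaled left levels $L_1,\nu,L_2$ and scaled right levels $\nu,R_1,R_2$.

In Case I, where $\tau_0=R_2$ and $\tau_p=L_2$, take
$$
\begin{aligned}
\theta_1&=\{\mathcal C,\ \langle\nu,\nu\rangle,\ \langle\tau_0,\tau_1\rangle,\dots,\langle\tau_{p-1},\tau_p\rangle\},\\
\theta_2&=\{\langle L_1,\nu\rangle,\ \langle\nu,R_1\rangle,\ \langle\tau_0,\tau_0\rangle,\dots,\langle\tau_p,\tau_p\rangle\}.
\end{aligned}
$$
These models have $p+2$ and $p+3$ changes. Both have scaled left levels $L_1,\nu,\tau_0,\dots,\tau_p$ and scaled right levels $\nu,R_1,\tau_0,\dots,\tau_p$.

In each case, Lemma 2.1 gives $out(\theta_1)=out(\theta_2)$, and the outliers are simple by (4.6). Every change has two or four outliers. All magnitudes are $O(1/N)$, so all coefficients lie in $(0,1)$ for large $N$.

It remains to bound $h^2\varepsilon$ in Case I. For $\mathcal C$ it equals $2\rho_Nw_N+o(1)$, which is less than $(1+\delta)C_{\rho_N}$ for large $N$. For a link it is eventually less than $C_{\rho_N}$, because $v_L<\pi/2$. For a change of length one it tends to zero. This proves both theorems. $\Box$

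*Proof of Corollary 1.1.* Let $V_N$ be the interior of the set of $\rho\in(0,1/7)$ for which the stated models exist. In Case II above, all lengths are at most $N$. The levels are of order $1/N$, so the distances from the outliers to the bulk are of order $N^{-2}$.

Keep the five changes fixed and vary $\rho$ near $\rho_N$. The number of outliers stays the same, and the outliers move continuously. Hence $\rho_N\in V_N$ for all large $N$. Since the interval $V$ was arbitrary, $\bigcup_{N\ge N_0}V_N$ is open and dense for every $N_0$. The intersection of these sets over $N_0$ is the required residual set. $\Box$

## 5 Concluding remarks

For well-separated increases, the outliers identify every model with one change and almost every model with several. They do not always determine how many changes there are, even when $\rho$ is known, the outliers are simple and the magnitudes are arbitrarily small. This loss comes from reducing the precision matrix to its outliers. The matrix itself shows the coefficients on its off-diagonal, so procedures that use its entries are not subject to this obstruction.

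Our examples come from a fixed point argument, and we do not exhibit a numerical value of $\rho$. We do not know whether the set of baselines at which (1.1) fails is countable, or whether it meets $[3/5,1)$. By Theorem 1.2(i), an example with $\rho\ge3/5$ would need a change with at least five outliers.

## Appendix A. Proof of Lemma 2.1

Every nonzero solution of $\mathcal Lx=0$ grows at $-\infty$, so the eigenvalues of $J_{\varepsilon,h}$ are positive. Those outside the bulk are simple, because the solution that decays at $-\infty$ is unique up to a factor.

We have $B_n=\mathcal L_n^\top\mathcal L_n$, where $\mathcal L_n$ has unit diagonal and subdiagonal entries $-\rho_{t,n}$. Let $A_{0,n}$ and $J_0$ be the matrix and the operator with no changes. Their spectra lie in the bulk, since the shift has norm at most one. The difference $Q_n=B_n-A_{0,n}$ consists of $m$ fixed blocks $Q^{(j)}$, which move away from each other and from the boundary. For $\zeta\in\mathbb C\setminus[a_\rho,b_\rho]$,
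$$
\frac{\det(B_n-\zeta)}{\det(A_{0,n}-\zeta)}=\det\{I+(A_{0,n}-\zeta)^{-1}Q_n\}.
$$
The right-hand side reduces to a determinant of fixed size, involving only resolvent entries indexed by the blocks.

Approximate $(x-\zeta)^{-1}$ uniformly on the bulk by polynomials in $x$. Since $A_{0,n}$ is tridiagonal, the resolvent entries within a block converge to those of $(J_0-\zeta)^{-1}$, and the entries between different blocks converge to zero. The determinants are locally bounded in $\zeta$, so they converge locally uniformly to
$$\prod_{j=1}^m\det\{I+(J_0-\zeta)^{-1}Q^{(j)}\}.$$

By the Weinstein–Aronszajn formula (Kato, 1976, Chapter IV, Section 6), the zeros of the $j$th factor off the bulk are the eigenvalues of $J_{\varepsilon_j,h_j}$, with order equal to multiplicity. The norms of $B_n$ are bounded, so Hurwitz's theorem completes the proof. $\Box$

## Appendix B. Proof of Lemma 4.1

(i) Write $K=K_j(v)$. The parametrization gives $dK/dz=(K+v^2)/z$ and $dv/dz=v(1+K)/z$. Hence
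$$
e_j=1+\frac{z^2}{K(1+K)}=1+\frac1{\tan\tilde z\,(z^{-1}+\tan\tilde z)}.
$$
For $j=1$, the last denominator is $z^{-1}\tan z+\tan^2z$, which increases. For $j=2$, both of its factors increase, because $\sec^2\tilde z>z^{-2}$ when $z>\pi/2$.

(ii) The relation $v^2=z^2/\cos^2z$ makes $z^2=v^2+O(v^4)$ analytic in $v^2$. Moreover,
$$
\frac1{K_1}-\frac1{v^2}=\frac{z\cot z-\cos^2z}{z^2}=\frac23-\frac{16}{45}z^2+O(z^4).
$$

(iii) By (i), $\log K_1$ is concave in $\log v$. It therefore suffices to treat $q=1/2$. We have $0.93/\cos0.93<\pi/2$ and $0.64/\cos0.64>\pi/4$. Thus
$$
K_1(\pi/2)<\sqrt{\pi^2/4-0.93^2}<1.27,\qquad K_1(\pi/4)>\sqrt{\pi^2/16-0.64^2}>0.45.
$$
The claim follows from $1.27/0.45<2^{3/2}$.

(iv) Let $f(v)=K_2(v)/v^2=-\sin(2z)/(2z)$, where $v=z/\sin z$. The values $z=2.19$ and $z=2.31$ give points $v_0<v_1$ with
$$
v_0<2.70<\frac{\sqrt3\,\pi}2,\qquad v_1<3.13<\pi,\qquad f(v_0)>0.2157>f(v_1).
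$$
By (i), $\log f$ is strictly concave in $\log v$. Hence $f(\pi)<f(v_1)<f(v_0)$, and so $f(v)>f(\pi)$ for all $v\in[v_0,\pi)$. Taking $v=q\pi$ proves the claim. $\Box$
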